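# Tight Accuracy Bounds for the Likelihood Gain in Probabilistic Truth Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic truth discovery estimates a vector from the reports of sources whose reliabilities are unknown. Li, Xu and Ye gave a $(1+\epsilon)$-approximation whose running time is exponential in $1/\epsilon$. We study how far this dependence can be reduced. We give a deterministic algorithm whose running time is $\epsilon^{-1/4}$ times a large polynomial in the input length and $\log(1/\epsilon)$. It meets their guarantee, and it also recovers a $1-\epsilon$ fraction of the best log-likelihood gain over plain averaging. For the gain, the exponent $1/4$ is optimal, assuming that satisfiability of shallow circuits with $N$ inputs needs time $2^{(1-o(1))N}$. For the original guarantee, the same assumption gives the weaker lower bound $1/12$. Without any assumption, we show that $1/4$ is the exact exponent for the number of separated basins of nearly optimal gain.

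**Keywords:** truth discovery, geometric optimization, lower bound, fine-grained complexity

## 1 Introduction

When several sources report conflicting values of one unknown vector, their average can be a poor estimate, because it trusts every source equally. Truth discovery estimates the vector and the reliabilities together. The resulting optimization problems are not convex. Guarantees of global optimality are known in two kinds of models.

**Weight-based Truth Discovery.** Here each source receives a weight, which is optimized along with the truth. Ding, Gao and Xu [4] obtained a $(1+\epsilon)$-approximation for such a model, and Huang, Ding and Xu [8] made it faster.

**Probabilistic Truth Discovery.** Here the reports are random, and one maximizes their likelihood. Xiao et al. [16] analyzed convergence to a local optimum. Li, Xu and Ye [10] considered Gaussian sources whose unknown variances are bounded from below. For $n$ sources in $\mathbb R^d$, they found a $(1+\epsilon)$-approximation of the global optimum in randomized time $O(2^{(1/\epsilon)^{O(1)}}d+n^2d)$. They gave no lower bound. We ask what dependence on $\epsilon$ their model requires.

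### 1.1 Our Results

A log-likelihood needs a baseline before it can be approximated within a factor. The paper [10] measures the *loss* against the largest conceivable likelihood. We also measure the *gain* over plain averaging. The two measures have the same optimal solutions. Up to factors polynomial in the input length and $\log(1/\epsilon)$, we prove the following.

1. Both measures can be approximated in time $\epsilon^{-1/4}$.
2. Under a circuit satisfiability hypothesis, no exponent below $1/4$ is possible for the gain, and none below $1/12$ is possible for the loss.
3. Unconditionally, the solutions of nearly optimal gain form at most $\epsilon^{-1/4}$ separated basins, and explicit examples show that this exponent is exact.

We do not close the gap between $1/12$ and $1/4$ for the loss. Also, our polynomial factor has a very large degree, so the algorithm improves on [10] only in its dependence on $\epsilon$. The lower bounds hold against every polynomial factor.

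### 1.2 Our Techniques

The Hessian of the objective has at most one negative eigenvalue. For quadratic programs, Pardalos and Vavasis [12] showed that one negative eigenvalue already gives NP-hardness. Vavasis [15] approximated such programs by searching a grid of about $\epsilon^{-1/2}$ points along the non-convex direction. Our problem has no constraints, but it has a *trace budget*: making one direction flat uses half of all the available concavity. Both of our bounds come from this budget.

For the lower bound we compose sawtooth functions, as Telgarsky [14] did for neural networks. Within the budget, a sawtooth with $K$ teeth shrinks its input by a factor of about $K^2$. So $2^N$ teeth survive at amplitude $2^{-2N}$, and they change the objective by $2^{-4N}$. We simulate gates by penalties at geometrically decreasing scales, an idea used for quadratic programs by Fearnley et al. [5], who credit it to Krentel. Each penalty is a Fenchel–Young gap, as in lifted neural networks [7].

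For the upper bound we enclose the stationary points in a few curves and smooth surfaces. A curve may have exponentially many corners. However, the budget is just small enough to bound the total turning of its approximations. This uses a one-dimensional truncation inequality of the kind studied by Savaré [13]. Classical adaptive interpolation (see [3]) then reaches distance $\sqrt\epsilon$ with $\epsilon^{-1/4}$ segments.

## 2 Problem Formulation and Main Results

### 2.1 Probabilistic Truth Discovery

The input is a multiset $P=\{p_1,\dots,p_n\}\subset\mathbb Q^d$ of total bit length $b$. We may assume $n,d\ge2$. After the variances are optimized and the points are scaled, the log-likelihood of $x$ in [10] is a constant minus $\frac d2G(x)$, where
$$G(x)=\sum_{i=1}^n f(\|x-p_i\|),\qquad f(\ell)=\begin{cases}\ell^2&\ell<1,\\ 1+\ln\ell^2&\ell\ge1.\end{cases}$$
Let $\bar p$ be the average of $P$, and put
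$$\mathrm{OPT}=\min_xG(x),\qquad G_0=\sum_i\|p_i-\bar p\|^2,\qquad \Lambda=G_0-\mathrm{OPT}.$$

**Interpretation of $\Lambda$.** If every variance is fixed at its lower bound, the best estimate is $\bar p$ and its cost is $G_0$. So $\frac d2\Lambda$ is the log-likelihood ratio of truth discovery against trusting all sources fully. We call $G_0-G(x)$ the *gain* of $x$. A point with $G(x)\le \mathrm{OPT}+\epsilon\Lambda$ has at least a $1-\epsilon$ fraction of the best gain.

**Theorem 1.** *Let $0<\epsilon\le1/2$. A point $x$ with $G(x)\le\mathrm{OPT}+\epsilon\min\{\mathrm{OPT},\Lambda\}$ can be found deterministically in time $\epsilon^{-1/4}(b+\log(1/\epsilon))^{O(1)}$.*

Our circuits have negations and AND and OR gates of unbounded fan-in. The size counts inputs and gates, and the depth is at least 1.

**Hypothesis 1.** *For all $\delta,\eta>0$, no algorithm with running time $O(2^{(1-\delta)N})$ decides satisfiability for all circuits with $N$ inputs whose size $s$ and depth $H$ satisfy $H\log_2s\le\eta N$.*

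This follows from the same assumption for CNF formulas with polynomially many clauses of unbounded width. It also follows from the version for circuits of polynomial size and polylogarithmic depth, introduced by Abboud et al. [1]. We do not assume ETH or SETH, since subexponential algorithms for CNF formulas of fixed width have been announced [11] (see also [9]). We know of no result that contradicts Hypothesis 1.

**Theorem 2.** *Assume Hypothesis 1, and let $\gamma>0$.*

*(i) No algorithm finds $x$ with $G(x)\le\mathrm{OPT}+\epsilon\Lambda$ in time $\epsilon^{-1/4+\gamma}b^{O(1)}$.*

*(ii) No algorithm finds $x$ with $G(x)\le(1+\epsilon)\mathrm{OPT}$ in time $\epsilon^{-1/12+\gamma}b^{O(1)}$.*

*Assuming only $\mathrm P\ne\mathrm{NP}$, neither task can be solved in time $(b+\log(1/\epsilon))^{O(1)}$.*

The reduction is deterministic, so the randomized form of the hypothesis gives (i) and (ii) for randomized algorithms.

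For $0<\epsilon\le1/2$, an *$\epsilon$-basin* is a connected component of $\{G\le\mathrm{OPT}+2\epsilon\Lambda\}$ that meets $\{G\le\mathrm{OPT}+\epsilon\Lambda\}$.

**Theorem 3.** *(i) Every instance has at most $\epsilon^{-1/4}(b+\log(1/\epsilon))^{O(1)}$ $\epsilon$-basins.*

*(ii) Fix $L\ge1$. For infinitely many $n$, there are $n$ points in $\mathbb R^{4L+2}$ with $O(\log n)$-bit coordinates that have $\Omega(n^L)$ $\epsilon$-basins for some $\epsilon=\Theta(n^{-4L-7})$. The constants depend on $L$.*

Since $L/(4L+7)\to1/4$, the exponent in (i) cannot be lowered.

### 2.2 Points with Non-negative Gain

Write $s_+=\max\{s,0\}$ and $\varphi(s)=s_+-\ln(1+s_+)$. The function $\varphi$ is convex and non-decreasing, and $s_+^2/2-s_+^3/3\le\varphi(s)\le s_+^2/2$. We have
$$G(x)=G_0+n\|x-\bar p\|^2-\sum_i\varphi(\|x-p_i\|^2-1).\tag{1}$$
Let $\beta=\max_i(\|p_i-\bar p\|-1)_+$. Taking $x=\bar p$ gives
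$$\Lambda\ge2\beta+\beta^2-2\ln(1+\beta)\ge\beta^2.\tag{2}$$
Both the lower bound and the algorithm use the next lemma.

**Lemma 1.** *Suppose $\beta\le10^{-6}n^{-2}$ and $G(x)\le G_0$. Then $\|x-\bar p\|\le5\sqrt\beta$, and at least one of the following holds.*

*(a) $\|x-\bar p\|\le100n\beta$.*

*(b) Every $p_i$ is at distance at least $0.9$ from $\bar p$. The sign of $\langle p_i-\bar p,p_1-\bar p\rangle$ splits $P$ into two halves of size $n/2$, and one half lies within distance 1 of $x$.*

*Proof.* Translate so that $\bar p=0$, and let $R=\|x\|$. We may assume $R>\beta$. Put $c_i=-\langle x,p_i\rangle/R$ and $s_i=\|x-p_i\|^2-1$. Then $|c_i|\le1+\beta$ and $\sum c_i=0$. By (1),
$$nR^2\le\sum_i\varphi(s_i),\qquad s_i\le R^2+2Rc_i+(1+\beta)^2-1.$$

First suppose $R\le1+\beta$, and put $t=R+\beta\le2$. By convexity, the resulting upper bound on $\sum\varphi(s_i)$ is largest when the values $c_i$ are split equally between $\pm(1+\beta)$. The negative value contributes zero. Using $\ln(1+t)\ge t-t^2/2+t^3/9$ on $[0,2]$, we get
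$$R^2\le\tfrac12\varphi(2t+t^2)\le t^2-t^3/9.$$
Since $t^2-R^2\le2t\beta$, it follows that $t^2\le18\beta$, so $R\le5\sqrt\beta$. If instead $R>1+\beta$, project $x$ onto the ball of radius $1+\beta$. This does not increase $G$, and contradicts the bound just proved.

Now suppose (a) fails. Then $\theta=R/2+3\beta/(2R)\le0.02/n$ and $s_i\le2R(c_i+\theta)$. Hence
$$n\le2\sum_i(c_i+\theta)_+^2\le(1+\beta+\theta)\Big(\sum_i|c_i|+2n\theta\Big).$$
So $\sum_i(1+\beta-|c_i|)\le n(2\beta+3\theta)\le0.07$. Every $|c_i|$ is therefore at least $0.93$. As $\sum c_i=0$, exactly half of the $c_i$ are negative, and these have $s_i<0$. The component of $p_i$ orthogonal to $x$ has squared length below $0.14$, so $\langle p_i,p_1\rangle$ has the sign of $c_ic_1$. This proves (b). ∎

## 3 The Lower Bound

### 3.1 General description of the construction

Call an affine function $\lambda$ *small* if $\|\nabla\lambda\|\le1$ and $|\lambda(0)|\le1$. Call a function on $\mathbb R^D$, with a distinguished coordinate $x_0$, *admissible* if it has the form
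$$F(x)=A(\|x\|^2-x_0^2)+\sum_{r=1}^J\pm\lambda_r(x)_+^2,\tag{3}$$
where the $\lambda_r$ are small, $J\ge1$, and $A\ge100JD$ is a multiple of 4. The construction has two steps.

1. Encode a circuit by an admissible $F\ge0$. Every satisfying assignment gives a zero of $F$, and every point where $F$ is small gives a satisfying assignment.
2. Place points so that $G$ reproduces $F$ near the origin, up to scaling and a smaller error.

### 3.2 Encoding a circuit

The basic gadget enforces an equation $z=h(\ell)$.

**Lemma 2.** *Let $h$ be continuous and piecewise linear, with breakpoints $t_1<\dots<t_m$ and slopes in $[-\kappa,\kappa]$, where $\kappa\le1/3$. Suppose $h=0$ to the left of $t_1$. There are coefficients $|c_r|,|c'_r|\le4\kappa$ such that*
$$E_h(z,\ell)=z^2+\sum_rc_r(\ell-t_r)_+^2-\sum_rc'_r\big(\ell+z-t_r-h(t_r)\big)_+^2$$
*satisfies $E_h(z,\ell)\ge\frac12(z-h(\ell))^2$ and $E_h(h(\ell),\ell)=0$.*

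*Proof.* The map $\ell\mapsto\ell+h(\ell)$ is an increasing bijection. Define $\tilde h$ by $\tilde h(\ell+h(\ell))=h(\ell)$. Its slopes have absolute value at most $\kappa/(1-\kappa)\le\min\{2\kappa,1/2\}$. Set
$$E_h(z,\ell)=z^2+2\int_{-\infty}^{\ell}h-2\int_{-\infty}^{\ell+z}\tilde h.$$
This has the stated form, where $c_r$ and $c'_r$ are the jumps of $h'$ and $\tilde h'$. Substitution gives $2\int^{\ell+h(\ell)}\tilde h=2\int^\ell h+h(\ell)^2$, so $E_h(h(\ell),\ell)=0$. The derivative $\partial_zE_h=2z-2\tilde h(\ell+z)$ vanishes at $z=h(\ell)$ and increases at rate at least 1. ∎

Take a circuit, push its negations to the inputs, and delete unused nodes. This at most doubles the size. We obtain a monotone circuit whose *nodes* are literals and gates. Literals have height 0, and a gate is one higher than its highest input. Let $H$ be the height of the output.

Divide the variables into blocks $0,\dots,L-1$ of $k$ variables each, adding dummy variables if necessary. Let $K=2^k$. Use a coordinate $x_j$ for each block and a coordinate $y_g$ for each node $g$. Let $D$ be the number of coordinates, and write $x$ for the whole vector. Set
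$$A=800KD^2,\qquad\kappa=\frac1{16AD},\qquad a_j=\Big(\frac\kappa{2K}\Big)^j,\qquad\alpha_g=\Big(\frac\kappa2\Big)^{\mathrm{height}(g)}a_L.$$
Let $\alpha$ be the value of $\alpha_g$ at the output. Each coordinate other than $x_0$ receives one equation.

**Blocks.** Cut $[0,a_j]$ into $K$ equal *cells*, labelled by the assignments of block $j$. Let $h_j$ be the function that vanishes outside $[0,a_j]$ and is, on each cell, a tent with slopes $\pm\kappa$ and height $a_{j+1}$. For $j<L-1$, the equation is $x_{j+1}=h_j(x_j)$.

**Literals.** Let $g$ be a literal of block $j$. Let $h_g=\min\{h_j,a_L\}$ on the cells whose label makes $g$ true, and $h_g=0$ elsewhere. The equation is $y_g=h_g(x_j)$.

**Gates.** Let $\theta_g$ be 1 for an OR gate and the fan-in for an AND gate. Put $u_g=2\alpha_g/\kappa$ and $\ell_g=u_g\sum_{g'}y_{g'}/\alpha_{g'}$, where the sum is over the inputs of $g$. Every coefficient of $\ell_g$ is at most 1. Let $h_g$ be zero up to $(\theta_g-\frac12)u_g$, rise with slope $\kappa$ to the value $\alpha_g$ at $\theta_gu_g$, and be constant afterwards. The equation is $y_g=h_g(\ell_g)$.

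Let $E$ be the sum of the gadgets of Lemma 2 for these equations, plus the term $\kappa(\alpha-y_{\rm out})_+^2$. Let $F=AE$.

Each gadget has at most $4K$ breakpoints, all in $[0,1]$. So $F$ has the form (3) with $J\le8KD$. Moreover, $\|\nabla\lambda_r\|^2\le4\kappa AD\le1$ and $\lambda_r(0)^2\le16\kappa A\le1$. Thus $F$ is admissible and non-negative. Define
$$\Delta=\frac{A\kappa\alpha^2}4,\qquad\text{so that}\qquad\frac1\Delta=64D\,K^{4L+2H}\,(25600D^3)^{2(L+H)}.\tag{4}$$

Say that a literal of block $j$ is *on* at $x$ if $x_j$ lies in the interior of a cell whose label makes it true. Gates are on or off according to the monotone circuit. If the output is on, then the labels of these cells, completed arbitrarily, satisfy the original circuit.

**Lemma 3.** *(i) For every satisfying assignment, $F$ has a zero in $[0,1]^D$ at which each $x_j$ is interior to the cell labelled by that assignment.*

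*(ii) If $F(x)<\Delta$, the output is on at $x$.*

*Proof.* (i) Start with the auxiliary value $x_L=a_L$. For $j=L-1,\dots,0$, choose $x_j$ in the required cell with $h_j(x_j)=x_{j+1}$. This is possible because $0<x_{j+1}\le a_{j+1}$. It gives an interior point with $x_j\ge x_{j+1}/\kappa\ge a_L$. Set $y_g=\alpha_g$ at true nodes and $y_g=0$ at false nodes. All equations hold, and the last term of $E$ is zero.

(ii) We have $E(x)<\kappa\alpha^2/4$. By Lemma 2, every equation holds with error less than $\alpha\sqrt{\kappa/2}\le\alpha/(2D)$. Hence $y_g/\alpha_g\le1+1/(2D)$ at every node.

We claim that $y_g/\alpha_g\le1/(2D)$ at every node that is off. For literals this is immediate. A gate that is off has at most $\theta_g-1$ inputs that are on. By induction $\ell_g\le(\theta_g-\frac12)u_g$, so $h_g(\ell_g)=0$ and the claim follows. If the output were off, the last term of $E$ would be at least $\kappa\alpha^2/4$, a contradiction. ∎

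### 3.3 The choice of the points

**Lemma 4.** *Let $F$ be admissible, let $n=A+J$, and let $\tau\le10^{-7}n^{-2}$ be a power of two. There are $n$ points in $\mathbb R^{D+1}$ with $O(\log(1/\tau))$-bit coordinates, and a number $Z$, such that the following hold with absolute constants.*

*(i) $G(\tau x,0)\le Z+\tau^2F(x)+O(n^4\tau^3)$ for all $x\in[0,1]^D$.*

*(ii) If $G(\tau x,\tau w)\le G_0$, then $G(\tau x,\tau w)\ge Z+\tau^2F(x)-O(n^4\tau^3)$.*

*(iii) $\tau^2\le\Lambda\le O(n^3\tau^2)$.*

*For the function $F$ of Section 3.2, the points can be computed in time polynomial in $n$ and $\log(1/\tau)$.*

*Proof.* We first remove the positive signs in (3). If $\lambda(x)=\langle g,x\rangle+t$ is small, then
$$\lambda_+^2=\|x\|^2-\big(\|x\|^2-\langle g,x\rangle^2\big)-(-\lambda)_+^2+2t\langle g,x\rangle+t^2.$$
For a negative term, write $-\lambda_+^2=\|x\|^2-(\|x\|^2)-\lambda_+^2$. In both cases the subtracted quadratic form is a sum of $D$ squares of small linear forms. For the first case, use the rows of $(I-gg^T)^{1/2}$. Each square $\mu^2$ equals $\mu_+^2+(-\mu)_+^2$. Therefore
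$$F(x)=n\|x\|^2-Ax_0^2-\sum_{r=1}^{J'}\mu_r(x)_+^2-2\langle v,x\rangle+\text{const},\tag{5}$$
where the $\mu_r$ are small, $J'\le3JD\le0.03A$, and $\|v\|\le J$.

For a unit vector $u\in\mathbb R^{D+1}$ and $|t|\le1$, let $p(u,t)=-(1+\tau t)u$. Let $e_0$ be the direction of $x_0$. We use three groups of points.

1. Take $A/4$ copies each of $p(e_0,1)$ and $p(-e_0,1)$.
2. For each $\mu_r=\langle g,x\rangle+t$, take the two points $p(u^\pm,t/2)$, where $u^\pm=(g/2,\pm\sqrt{1-\|g\|^2/4})$.
3. Put all remaining points at one location $q$, chosen so that the $n$ points sum to $\tau(v,0)$.

The third group has at least $0.44A$ points, so $\|q\|<0.2$. Round all points to a dyadic grid, moving each by at most $\tau^3$ and leaving the first group unchanged. Since $f$ is 2-Lipschitz, this changes $G$ by $O(n\tau^3)$.

The rounded instance has $\|\bar p\|\le\tau$ and $\tau\le\beta\le3\tau$. The third group excludes case (b) of Lemma 1. So every $X$ with $G(X)\le G_0$ satisfies $\|X\|\le301n\tau$. At such a point, every value of $\varphi$ in (1) is $O(n^2\tau^2)$. Together with (2), this proves (iii).

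Now let $X=\tau\xi$, where $\xi=(x,w)$ and $\|\xi\|\le301n$. We may compute with the unrounded points. The third group lies within distance 1 of $X$. For $p=p(u,t)$,
$$\|X-p\|^2-1=2\tau(t+\langle u,\xi\rangle)+\tau^2\|\xi+tu\|^2.$$
The value of $\varphi$ at this number is $2\tau^2(t+\langle u,\xi\rangle)_+^2+O(n^3\tau^3)$. Hence
$$G(X)=\sum_p\|p\|^2+\tau^2\Big[n\|\xi\|^2-2\langle v,x\rangle-2\sum_{p(u,t)}(t+\langle u,\xi\rangle)_+^2\Big]+O(n^4\tau^3).$$

In the last term of the bracket, the first group contributes
$$-\tfrac A2\big((1+x_0)_+^2+(1-x_0)_+^2\big)\ge-A-Ax_0^2,$$
with equality when $|x_0|\le1$. For the second group, use $(s+e)_+^2+(s-e)_+^2\le2s_+^2+2e^2$. The pair for $\mu_r$ contributes at least $-\mu_r(x)_+^2-4w^2$, with equality when $w=0$. Since $n\ge4J'$, comparison with (5) proves (i) and (ii). ∎

### 3.4 Main result

Apply Lemma 4 to the function of Section 3.2, so that $n=\Theta(KD^2)$. For a large absolute constant $C$, let
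$$\epsilon=\frac{\Delta}{Cn^3},$$
and let $\tau$ be the largest power of two that is at most $\epsilon/(Cn^4)$.

**Lemma 5.** *Suppose the circuit is satisfiable. Every zero $x$ from Lemma 3(i) satisfies $G(\tau x,0)\le\mathrm{OPT}+\epsilon\Lambda$. Conversely, if $G(\tau x,\tau w)\le\mathrm{OPT}+2\epsilon\Lambda$, then the output is on at $x$.*

*Proof.* Since $\min F=0$, Lemma 4 gives $|\mathrm{OPT}-Z|=O(n^4\tau^3)$. At a zero, the excess over $\mathrm{OPT}$ is $O(n^4\tau^3)$, which is at most $\epsilon\tau^2\le\epsilon\Lambda$.

For the converse, $\mathrm{OPT}+2\epsilon\Lambda\le G_0$. So Lemma 4(ii) and (iii) give $F(x)=O(\epsilon n^3+n^4\tau)<\Delta$. Now apply Lemma 3(ii). ∎

**Proof of Theorem 3(ii).** Choose one variable $v_j$ in each block, and use the circuit $\bigwedge_j(v_j\vee\neg v_j)$. Then $D=4L+1$ and $H=2$. As $K\to\infty$, we have $n=\Theta(K)$, and (4) gives $\epsilon=\Theta(K^{-4L-7})$.

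All $K^L$ assignments satisfy the circuit, so each gives a point of an $\epsilon$-basin. The output is on only if every $x_j$ is interior to a cell. By Lemma 5, the labels are therefore constant on each basin. So these $K^L$ basins are distinct. ∎

**Proof of Theorem 2.** Given a circuit, build the instance and run the supposed algorithm. Read an assignment from its answer and test it. By Lemma 5, this decides satisfiability whenever the error is at most $2\epsilon\Lambda$.

In case (i), run the algorithm with accuracy $\epsilon$. In case (ii), run it with accuracy
$$\epsilon'=\epsilon\tau^2/n=\Theta(\epsilon^3/n^9).$$
This suffices because $\mathrm{OPT}\le G_0\le2n$ and $\Lambda\ge\tau^2$.

Suppose $H\log_2s\le\eta N$ for a small $\eta$. Take $L=\lceil H/\sqrt\eta\,\rceil$ and $k=\lceil N/L\rceil$. Then $D\le3s$, and each of $k$, $Hk$ and $(L+H)\log D$ is $O(\sqrt\eta N)$. So the instance is built in time $2^{O(\sqrt\eta N)}$. By (4),
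$$\log_2(1/\epsilon)\le(4+O(\sqrt\eta))N,\qquad\log_2(1/\epsilon')\le(12+O(\sqrt\eta))N.$$
We may assume $\gamma<1/12$. In either case satisfiability is decided in time $2^{(1-4\gamma+O(\sqrt\eta))N}$. For small enough $\eta$, this contradicts Hypothesis 1.

Finally, for a CNF formula take $L=N$ and $K=2$. Then $b$, $\log(1/\epsilon)$ and $\log(1/\epsilon')$ are polynomial in the size of the formula. This proves the last assertion. ∎

## 4 An Algorithm with Exponent 1/4

### 4.1 General description of the algorithm

Define
$$w_i(x)=\min\{1,\|x-p_i\|^{-2}\},\qquad\rho(x)=\max\{1,\min_i\|x-p_i\|\}.$$
Then $\nabla G(x)=2\sum_iw_i(x)(x-p_i)$, so every stationary point $x^*$ is a weighted average of $P$. The function $t\mapsto f(\sqrt t)$ is concave. Bounding it by its tangents at $t=\|x^*-p_i\|^2$ gives, for all $y$,
$$G(y)\le G(x^*)+\sum_iw_i(x^*)\|y-x^*\|^2\le G(x^*)+\frac{n\|y-x^*\|^2}{\rho(x^*)^2}.\tag{6}$$

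A *patch* is the intersection of a rational affine subspace of dimension at most 15 with a ball $B(c,r)$, where $r\le\rho(c)/5$. The algorithm has three steps.

1. Find polynomially many small balls that contain the relevant stationary points.
2. In each ball, find $\epsilon^{-1/4}n^{O(1)}$ patches that pass close to those points.
3. Minimize $G$ on each patch.

Eigenvectors, norms and logarithms are needed only approximately. Iterates are rounded to polynomially many bits.

Step 3 uses standard facts from real algebraic geometry [2]. Consider $m$ polynomials of degree at most $k$ in a fixed number of variables. Their sign conditions have $(mk)^{O(1)}$ connected components in total. For rational coefficients, one can list the realizable conditions and approximate a point of each in time polynomial in $m$, $k$, the bit length and the number of digits required.

**Lemma 6.** *Let $0<\eta\le1/2$. On a patch, $G$ is within $\eta$ of a function $\tilde G$ whose sublevel sets each have $(n\log(1/\eta))^{O(1)}$ components. Also, $G$ can be minimized on the patch within $3\eta$, in time polynomial in the length of the data and $\log(1/\eta)$.*

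*Proof.* If $\|c-p_i\|\le4/5$, the $i$-th term of $G$ is quadratic on the patch. Otherwise $\|x-p_i\|^2/\|c-p_i\|^2\in[9/16,25/16]$ on the patch. The logarithm of this ratio is within $\eta/(2n)$ of a Taylor polynomial of degree $O(\log(n/\eta))$.

Substitute these polynomials, together with rational approximations of $\ln\|c-p_i\|^2$. The resulting function $\tilde G$ is a polynomial on each sign condition of the functions $\|x-p_i\|^2-1$. Apply the facts above, with binary search on the value of $\tilde G$. ∎

### 4.2 The choice of the balls

**Lemma 7.** *Let $0<\theta<1$. In time $(b/\theta)^{O(1)}$ one can list points such that every stationary point $x^*$ is within $\theta\rho(x^*)$ of one of them.*

*Proof.* Enumerate the input point nearest to $x^*$, and move it to the origin. Enumerate a power of two $r\in[\rho(x^*),2\rho(x^*))$. There are $O(b)$ choices, since $x^*$ lies in the convex hull of $P$.

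Put $m_i=r^2+\|p_i\|^2$ and $U=\sum_i1/m_i$. From $\|p_i\|\le2\|x^*-p_i\|$ and $\|x^*\|\le r$ we get $m_i/8\le1/w_i(x^*)\le2m_i$. Hence $W^*=\sum_iw_i(x^*)$ lies in $[U/2,8U]$. For $W$ in this interval and $s\in[0,r^2]$, define
$$\Phi_{s,W}(x)=\frac1W\sum_i\frac{p_i}{\max\{1,\ m_i/8,\ s-2\langle x,p_i\rangle+\|p_i\|^2\}}.$$
This map fixes $x^*$ when $s=\|x^*\|^2$ and $W=W^*$.

The function $t\mapsto1/\max\{1,m_i/8,t\}$ is non-increasing and $64m_i^{-2}$-Lipschitz. So $\Phi_{s,W}(x)-\Phi_{s,W}(x')=Q'(x-x')$ for a matrix $Q'$, depending on $x$ and $x'$, with
$$0\preceq Q'\preceq Q:=\frac{256}U\sum_i\frac{p_ip_i^T}{m_i^2}.$$
Since $\operatorname{tr}Q\le256$, at most 1024 eigenvalues of $Q$ exceed $1/4$. We can thus compute a subspace $V$ of dimension at most 1024 such that the projection $\Pi$ onto $V^\perp$ satisfies $\|\Pi Q\Pi\|\le1/2$. For $y\in V$, the map $x\mapsto y+\Pi\Phi_{s,W}(x)$ contracts $y+V^\perp$ by a factor of $1/2$.

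Enumerate $y$, $s$ and $W$ on grids of spacings $\theta r$, $\theta r^2$ and $\theta U$, with $\|y\|=O(r)$. Consider the choice nearest to $(I-\Pi)x^*$, $\|x^*\|^2$ and $W^*$. By the Lipschitz bounds above and $r\|p_i\|\le m_i$, the map moves $y+\Pi x^*$ by $O(\theta r)$. So its fixed point is within $O(\theta r)$ of $x^*$. Iterating $O(\log(2/\theta))$ times from $y$ reaches the same accuracy. Finally, rescale $\theta$ by a constant. ∎

### 4.3 Covering the stationary points in a ball

For a continuous, piecewise smooth function $z$ on an interval, let $\mathrm{turn}(z)$ be the total variation of $z'$.

**Lemma 8.** *Replacing $z$ by its chord on a subinterval increases none of $\|z\|_\infty$, $\mathrm{Lip}(z)$ and $\mathrm{turn}(z)$. If $g$ is real-valued, continuous and piecewise rational, then*
$$\mathrm{turn}(\min\{1,g\})\le\mathrm{turn}(g)+2\,\mathrm{Lip}(g).$$

*Proof.* The claims about $\|z\|_\infty$ and $\mathrm{Lip}(z)$ follow from convexity. Let $a$ and $a'$ be the derivatives just before and just after the subinterval. The slope $m$ of the chord is the average of $z'$. So $\|a-m\|+\|m-a'\|$ is at most the average of $\|a-z'(t)\|+\|z'(t)-a'\|$, which is at most the variation that was removed. At an end of the domain, omit the missing term.

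For the second assertion, consider the maximal intervals on which $g>1$. If $g=1$ at both ends of such an interval, truncation replaces $g$ by its chord. There are at most two other intervals, and each adds at most $\mathrm{Lip}(g)$. ∎

The next proof needs the coefficient of $\mathrm{turn}(g)$ in this lemma to be exactly 1.

**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. Let $c$ be a rational point, and let $\delta\le R\le c_0n^{-3}\rho(c)$ be powers of four. One can find $n^{O(1)}\sqrt{R/\delta}$ patches such that every stationary point in $B(c,R)$ is within $n^{O(1)}\delta$ of one of them. The time is $\sqrt{R/\delta}$ times a polynomial in the length of the data.*

*Proof.* Let $x^*\in B(c,R)$ be stationary. We define weights $\omega_i$ in two cases.

*Case 1: $\|x^*-p_i\|\ge1$ for all $i$.* Let $\omega_i(x)=\|x-p_i\|^{-2}$. These weights are homogeneous, so we may rescale by a power of four and assume $1/2\le\min_i\|c-p_i\|\le4$.

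*Case 2: $\|x^*-p_j\|<1$ for some $j$.* Let $\omega_j\equiv1$, and let $\omega_i=w_i$ for $i\ne j$. Here $\rho(c)\le2$.

The algorithm tries Case 1, and Case 2 for every $j$. It abandons any attempt that violates the bounds derived below. In both cases $R=O(c_0n^{-3})$, the total weight $W=\sum_i\omega_i(c)$ is at least $1/16$, and $\sum_i\omega_i(x^*)(x^*-p_i)=0$. Define
$$M=\frac2W\sum_i\omega_i(c)^2(c-p_i)(c-p_i)^T,$$
omitting the term $i=j$ in Case 2. Since $\omega_i(c)\|c-p_i\|^2\le1$ for each term,
$$\operatorname{tr}M\le2\ \text{ in Case 1},\qquad\operatorname{tr}M\le\frac{2(W-1)}W\le2-\frac2n\ \text{ in Case 2}.\tag{7}$$

**A contraction.** Let $\Pi$ be an orthogonal projection with $\|\Pi M\Pi\|\le1-\frac1{2n}$. Consider the map
$$T(x)=x-\frac1W\,\Pi\sum_i\omega_i(x)(x-p_i)$$
on the ball $\mathcal B=B(c,C_1nR)$. We choose $C_1$ large and then $c_0$ small. All our patches will use this ball.

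Wherever it exists in $\mathcal B$, the Jacobian of $\frac1W\sum_i\omega_i(x)(x-p_i)$ equals $I-M_x+O(n^2R)$. Here $M_x$ is the part of the sum defining $M$ over the indices whose weight is not locally constant at $x$. Indeed, each of the $n$ terms differs from the corresponding expression at $c$ by $O(nR)$.

We have $0\preceq M_x\preceq M$, and the error is at most $\frac1{4n}$. So $T$ is $O(1)$-Lipschitz on $\mathcal B$, and it contracts each slice parallel to the range of $\Pi$ by a factor of $1-\frac1{4n}$.

Let $u\in\ker\Pi$ with $\|u\|\le6R$. Since $T$ fixes $x^*$, it moves $c+u$ by $O(R)$. It therefore maps the set
$$\{c+u+z:\ \Pi z=z,\ \|z\|\le C_1nR/2\}$$
into itself, and has a unique fixed point $X(u)$ there. In particular, $x^*=X(u)$ for $u=(I-\Pi)(x^*-c)$.

**Case 1.** By (7), the third largest eigenvalue of $M$, if there is one, is at most $2/3$. Choose $\Pi$ with a two-dimensional kernel and $\|\Pi M\Pi\|\le3/4$. The map $T$ is smooth, and its derivatives of orders 1 to 4 have norm $O(n)$. By implicit differentiation, those of $X$ have norm $n^{O(1)}$.

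Cover the square $[-R,R]^2$ in $\ker\Pi$ by blocks of $4\times4$ grid points. Use a spacing between $\frac12\min\{R,\delta^{1/4}\}$ and $\min\{R,\delta^{1/4}\}$. The number of blocks is $O(1+R^2/\sqrt\delta)=O(\sqrt{R/\delta})$.

Compute $X$ within $\delta$ at each grid point by iterating $T$. On each block, bicubic interpolation has error $n^{O(1)}\delta$. The interpolant lies in the affine hull of the 16 computed points. These hulls give the patches.

**Case 2.** Compute a rational unit vector $v$ with $v^TMv\ge\|M\|-\frac1{2n}$. If $v^TMv<1-\frac1n$, we may take $\Pi=I$. Iterating $T$ then finds $x^*$ within $\delta$, and one patch suffices.

Otherwise take $\Pi=I-vv^T$. By (7),
$$\operatorname{tr}(\Pi M\Pi)\le1-\frac1n.\tag{8}$$
We apply $T$ to a whole polygonal curve at once. Let $z:[-R,R]\to v^\perp$ be piecewise linear with $\|z\|_\infty\le C_1nR/2$. Let $\Gamma(t)=c+tv+z(t)$, and put $u_i=\Pi(c-p_i)$. Then $T(\Gamma(t))=c+tv+\zeta(t)$, where
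$$\zeta=\frac1W\sum_i\big(\omega_i(c)-\omega_i(\Gamma)\big)z-\frac1W\sum_i\omega_i(\Gamma)u_i.\tag{9}$$
The contraction gives
$$\|\zeta\|_\infty\le(1-\tfrac1{4n})\|z\|_\infty+O(R),\qquad\mathrm{Lip}(\zeta)\le(1-\tfrac1{4n})\mathrm{Lip}(z)+O(1).\tag{10}$$

*The turn also contracts.* Put $\lambda=1+\mathrm{Lip}(z)$. Consider an index $i$ whose weight is not constant on $\mathcal B$. Then $p_i$ is at distance at least $1-O(nR)$ from $\mathcal B$, and $\omega_i(\Gamma)=\min\{1,g_i\}$ with $g_i=\|\Gamma-p_i\|^{-2}$. Between the vertices of $z$,
$$(1+\|u_i\|)|g_i'|=O(\lambda),\qquad(1+\|u_i\|)|g_i''|=O(\lambda^2).$$
At a vertex where $z'$ jumps by $e\in v^\perp$, the derivative $g_i'$ jumps by $-2g_i^2\langle u_i+z,e\rangle$. So Lemma 8 gives $\mathrm{turn}(\omega_i(\Gamma))=O(\mathrm{turn}(z)+\lambda^2)$, and also
$$\|u_i\|\,\mathrm{turn}(\omega_i(\Gamma))\le\big(2\omega_i(c)^2\|u_i\|^2+O(nR)\big)\mathrm{turn}(z)+O(\lambda^2).$$
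This bounds the turn of the second sum in (9).

In each term of the first sum, both factors have size $O(nR)$ and Lipschitz constant $O(\lambda)$. By the product rule, the term has turn $O(nR)\,\mathrm{turn}(z)+O(\lambda^2)$. Adding up and using (8),
$$\mathrm{turn}(\zeta)\le\big(\operatorname{tr}(\Pi M\Pi)+O(n^2R)\big)\mathrm{turn}(z)+O(n\lambda^2)\le(1-\tfrac1{2n})\mathrm{turn}(z)+O(n\lambda^2).\tag{11}$$

*Keeping the polygon small.* Start with $z=0$, and keep the vertices at parameters in $\delta\mathbb Z$. Put $\sigma=\sqrt{R\delta}$. One round computes the next $z$ as follows.

1. Interpolate $\zeta$ linearly at the vertices of $z$, at the multiples of $\sigma$, and at the neighbours in $\delta\mathbb Z$ of each parameter where $\|\Gamma-p_i\|=1$ for some $i$. Each edge has at most $2n$ such parameters.
2. Scan the new vertices from left to right. Keep the multiples of $\sigma$, and keep each vertex at which the turn accumulated since the last kept vertex reaches $\sqrt{\delta/R}$. Join the kept vertices by chords.
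3. Round the values at the vertices, within $v^\perp$, to precision $\delta^3$.

By Lemma 8, steps 1 and 2 preserve (10) and (11). Step 3 changes only the constants in their additive terms. By induction, every round has
$$\|z\|_\infty\le C_1nR/2,\qquad\mathrm{Lip}(z)=O(n),\qquad\mathrm{turn}(z)=O(n^4),$$
and the same bounds hold for $\zeta$. So step 2 leaves $O(n^4\sqrt{R/\delta})$ vertices.

In step 1, each interval either has length $\delta$, or has length at most $\sigma$ and carries a smooth piece of $\zeta$ with $\|\zeta''\|\le n^{O(1)}$. The interpolation error is therefore $n^{O(1)}\delta$. Step 2 adds an error of at most $\sigma\sqrt{\delta/R}=\delta$.

Let $t^*=\langle x^*-c,v\rangle$. Initially $\|\Gamma(t^*)-x^*\|\le R$. Each round multiplies this distance by at most $1-\frac1{4n}$ and adds $n^{O(1)}\delta$. After $O(n\log(2R/\delta))$ rounds it is $n^{O(1)}\delta$. The lines through the edges of the final polygon give the patches. ∎

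### 4.4 Main result

**Proof of Theorem 1 and Theorem 3(i).** If $\beta=0$, Lemma 1 shows that $\bar p$ is the only point with $G\le G_0$. We return it, and there is one basin.

Assume $\beta>0$. Then $\mathrm{OPT}\ge1$. Otherwise all distances at an optimum would be below 1, which would force that optimum to be $\bar p$ and $\beta$ to be zero. Put $\eta=\epsilon\min\{1,\beta^2\}/10$. By (2), $10\eta\le\epsilon\min\{\mathrm{OPT},\Lambda\}$.

Call a stationary point $x^*$ *covered* if some patch contains a point $y$ with $n\|y-x^*\|^2\le\eta\rho(x^*)^2$. By (6), $G\le G(x^*)+\eta$ on the whole segment from $x^*$ to $y$. Fix a small constant $c_1>0$.

If $\beta\ge c_1n^{-4}$, use Lemma 7 with $\theta=c_0n^{-3}/8$. Apply Lemma 9 at each listed point $c$, with the largest permitted $R$ and with $\delta=\rho(c)\sqrt\epsilon/n^{O(1)}$. Since $\rho$ is 1-Lipschitz, every stationary point is covered.

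If $\beta<c_1n^{-4}$, apply Lemma 9 at $\bar p$, with $R\in[100n\beta,400n\beta]$ and $\delta=\beta\sqrt\epsilon/n^{O(1)}$. By Lemma 1, every stationary point $x^*$ with $G(x^*)\le G_0$ is covered, unless it falls in case (b). In that case, let $S$ be the half of $P$ within distance 1 of $x^*$. There are only two candidates for $S$, and both are known. Define
$$G_S(x)=\sum_{p\in S}\|x-p\|^2+\sum_{p\notin S}f(\|x-p\|)\ \ge\ G(x).$$
This function is convex, because $|S|=n/2$ and $f(\ell)+\ell^2$ is convex and increasing. It has the same value and gradient as $G$ at $x^*$. So $x^*$ minimizes $G_S$.

For either range of $\beta$ we have $\sqrt{R/\delta}\le\epsilon^{-1/4}n^{O(1)}$. So there are $\epsilon^{-1/4}b^{O(1)}$ patches.

*Theorem 1.* Minimize $G$ on every patch by Lemma 6. If the split in Lemma 1(b) has equal halves, also minimize both functions $G_S$ on $B(\bar p,2)$ within $\eta$. The ellipsoid method does this in time polynomial in $b$ and $\log(1/\eta)$, since $G_S$ is convex and can be evaluated to any precision in polynomial time [6].

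Some candidate has value at most $\mathrm{OPT}+4\eta$. Evaluate all candidates within $\eta$ and return the best. Its value is at most $\mathrm{OPT}+6\eta$. Since $\log(1/\beta)\le b^{O(1)}$, the running time is as claimed.

*Theorem 3(i).* Each $\epsilon$-basin is compact. The minimum of $G$ on it is attained at a stationary point $x^*$ with $G(x^*)\le\mathrm{OPT}+\epsilon\Lambda\le G_0$.

If $x^*$ is covered, the basin contains the corresponding point $y$. It then contains the whole component of $y$ in the set $\{\tilde G\le\mathrm{OPT}+\epsilon\Lambda+2\eta\}$ on that patch, because $3\eta\le\epsilon\Lambda$. By Lemma 6, each patch accounts for polynomially many basins.

If $x^*$ is not covered, the basin contains the convex set of minimizers of one of the two functions $G_S$. This accounts for at most two more basins. ∎
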